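\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Under Random Mode Selection, No Lossless Coupling Beats the Jacobi MIMO Channel by More Than a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobi model of an $m$-mode optical fiber takes the mode coupling to be a Haar unitary matrix. We ask how much ergodic capacity another lossless coupling can add when the $p$ collected modes are drawn uniformly at random and are known only to the receiver. The classical Cauchy--Binet argument leaves room for a gain of about $\frac12\ln p$ nats. We prove that the gain is bounded by an absolute constant, for all numbers of modes and at every signal-to-noise ratio (SNR). As $m\to\infty$, it is at most $25/16+o(1)$ nats per channel use for the whole fiber. When $p\to\infty$ and $p/m\to0$, the largest gain over all couplings, numbers of excited modes and SNRs is $\frac12+\frac14\min(1,p^2/m)+o(1)$. The constant bound is equivalent to a determinant inequality: for $p\le m/2$, the geometric mean of the squared moduli of the maximal minors of a complex $p\times m$ matrix is at most $O(p^{-1/2})$ times their arithmetic mean. This order is attained.
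\end{abstract}

\begin{IEEEkeywords}
Ergodic capacity, Jacobi MIMO channel, mode coupling, Welch bound, mutually unbiased bases.
\end{IEEEkeywords}

\section{Introduction}
A lossless fiber with strong crosstalk is usually described by a Haar-distributed unitary matrix, of which a link sees one corner \cite{WF,DFS}. The ergodic capacity of this Jacobi channel is known exactly \cite{DFS} and in the large-system limit \cite{ZXSD}. Nafkha and Bonnefoi \cite{NB} enclosed it between two elementary bounds. Their lower bound rests on Kshirsagar's factorization of the determinant and is exact at high SNR. In setting up the model, they adopt both the Haar law and the choice of corner without loss of generality. Suppose instead that the coupling can be designed, while the set of collected modes remains a matter of chance. How much is lost by staying with the Haar law?

The first-order form of this question belongs to frame theory. Haikin, Zamir and Gavish observed that random subsets of many structured frames have the limiting Jacobi spectrum \cite{HZG}, and its optimality is a central conjecture of \cite{HGMZ}. Limit theorems are given in \cite{Kun}, and optimality for moments up to order four is proved in \cite{HZG2}. For logarithms of determinants, the closest upper bounds that we know use the Cauchy--Binet formula, which makes the mean determinant independent of the frame. This argument appears in the work of Chen, Goldsmith and Eldar on universal sampling \cite{CGE}, and in that of Bilyk \emph{et al.} on volume energies \cite[Section 3]{BFG}. With $p\le m/2$ collected modes, it bounds the gain over the Haar law by $\frac12\ln p+O(1)$. That settles the capacity per mode, but it does not say whether the gain of a good design can grow with the size of the fiber.

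We show that it cannot. The paper has three main contributions: (\textbf{i}) an exact reduction of the largest gain, over all SNRs and numbers of excited modes, to a single extremal problem for square minors; (\textbf{ii}) an upper bound on this gain by an absolute constant; (\textbf{iii}) a construction that matches the upper bound, constant term included, when $p/m\to0$. The upper bound comes from following a family of vectors through successive projections. Its inner products may start with equal moduli, but they are forced to spread. The positivity behind this step is of the three-point kind used by Bachoc and Vallentin \cite{BV}.

Section \ref{sec:model} defines the channel and the gain. The reduction and both bounds are proved in Section \ref{sec:bounds}. Section \ref{sec:num} lists exact values for small fibers, and Section \ref{sec:end} states what remains open.

\section{Problem formulation}\label{sec:model}
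Let $\mathbf T$ be any $m\times m$ unitary matrix. The transmitter excites the first $m_t\le m$ modes. The receiver collects a set $S$ of $m_r=p$ modes, where $1\le p<m$ and $S$ is uniform among the sets of that size. With $\mathbf H_S$ the corresponding $p\times m_t$ submatrix of $\mathbf T$, the channel is
\[
\mathbf y=\mathbf H_S\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_p).
\]
Both ends know $\mathbf T$, and only the receiver knows $S$. If $\rho$ is the SNR per excited mode, the ergodic capacity is
\[
C_{\mathbf T}^{\rho}=\max_{\boldsymbol\Sigma\succeq0,\ \tr\boldsymbol\Sigma\le m_t\rho}\E_S\ln\det(\mathbf I_p+\mathbf H_S\boldsymbol\Sigma\mathbf H_S^\dagger).
\]
Upper bounds extend to a random $\mathbf T$ independent of $S$ by conditioning. The benchmark is the Jacobi capacity
\[
C_{m_t,p}^{m,\rho}=\E\ln\det(\mathbf I_p+\rho\mathbf H\mathbf H^\dagger),
\]
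where $\mathbf H$ is a $p\times m_t$ corner of a Haar unitary matrix. By concavity and unitary invariance, $\boldsymbol\Sigma=\rho\mathbf I$ is the best fixed covariance for that channel \cite{DFS}.

For a $p\times k$ corner with $k\le p\le m$, Kshirsagar's factorization \cite{Ksh,NB} gives
\begin{equation}\label{ksh}
-\E\ln\det(\mathbf H^\dagger\mathbf H)=\ln F_{k,p}^m:=\sum_{i=0}^{k-1}\big[\psi(m-i)-\psi(p-i)\big],
\end{equation}
where $\psi$ is the digamma function. The condition $k+p\le m$ is not needed here. Indeed, an $m\times k$ Gaussian matrix is a uniform isometry times an independent $k\times k$ factor, and \eqref{ksh} follows by comparing its Gram determinant with that of its first $p$ rows.

For a $p\times m$ matrix $\mathbf V$, let $\mathbf V_S$ consist of the columns in $S$. Our central quantity is
\begin{equation}\label{gamma}
\Gamma(m,p)=\ln F_{p,p}^m+\max_{\mathbf V\mathbf V^\dagger=\mathbf I_p}\E_S\ln|\det\mathbf V_S|^2 .
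\end{equation}
Averaging over a Haar-distributed $\mathbf V$ shows that $\Gamma\ge0$. Complementary minors of a unitary matrix have equal moduli, so $\Gamma(m,p)=\Gamma(m,m-p)$. We write
\[
\kappa=\frac pm,\qquad \theta(k)=k\big(\ln k-\psi(k)\big),
\]
and use the standard bounds $\frac12<\theta(k)<\frac12+\frac1{12k}$.

The Cauchy--Binet formula gives $\E_S|\det\mathbf V_S|^2=\binom mp^{-1}$ whenever $\mathbf V\mathbf V^\dagger=\mathbf I_p$. Hence
\begin{equation}\label{BD}
\Gamma(m,p)=B(m,p)-D(m,p),
\end{equation}
where
\begin{align*}
B(m,p)&=\ln F_{p,p}^m-\ln\binom mp=\sum_{j=1}^p\frac{\theta(j)}j-\sum_{j=m-p+1}^m\frac{\theta(j)}j,\\
D(m,p)&=\min_{\mathbf V}\Big[\ln\E_S|\det\mathbf V_S|^2-\E_S\ln|\det\mathbf V_S|^2\Big].
\end{align*}
The last minimum may be taken over all $\mathbf V$ of rank $p$, since the bracket is invariant under invertible row operations. The classical bound is $D\ge0$. It gives $\Gamma\le B$, and $B=\frac12\ln p+O(1)$ for $p\le m/2$.

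\section{Tight bounds on the capacity gain}\label{sec:bounds}

\subsection{Reduction to square channels at high SNR}
The first theorem identifies $\Gamma$ as the largest possible gain.

\begin{thm}\label{T1}
Let $1\le p<m$. For every positive definite $m\times m$ matrix $\mathbf K$, with principal submatrices $\mathbf K_{S,S}$,
\begin{equation}\label{minor}
\E_S\ln\det\mathbf K_{S,S}\le\E\ln\det(\mathbf U^\dagger\mathbf K\mathbf U)+\Gamma(m,p),
\end{equation}
where $\mathbf U$ is a uniformly distributed $m\times p$ isometry. Moreover,
\[
\sup_{\mathbf T,\,m_t,\,\rho}\big(C_{\mathbf T}^\rho-C_{m_t,p}^{m,\rho}\big)=\Gamma(m,p),
\]
and the supremum is approached with $m_t=p$ and $\rho\to\infty$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{T1}]
The matrix $\mathbf V=(\mathbf U^\dagger\mathbf K\mathbf U)^{-1/2}\mathbf U^\dagger\mathbf K^{1/2}$ has orthonormal rows. For fixed $S$, the columns of $\mathbf K^{1/2}$ in $S$ form the matrix $\mathbf W\mathbf K_{S,S}^{1/2}$ for some isometry $\mathbf W$. Since $\mathbf U^\dagger\mathbf W$ is distributed as a $p\times p$ Haar corner, \eqref{ksh} yields
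\[
\E_{\mathbf U}\ln|\det\mathbf V_S|^2=\ln\det\mathbf K_{S,S}-\ln F_{p,p}^m-\E\ln\det(\mathbf U^\dagger\mathbf K\mathbf U).
\]
Averaging over $S$ and applying \eqref{gamma} for each $\mathbf U$ proves \eqref{minor}.

Now let $\mathbf T_t$ consist of the first $m_t$ columns of $\mathbf T$, and take $\mathbf K=\mathbf I+\mathbf T_t\boldsymbol\Sigma\mathbf T_t^\dagger$. As $\mathbf U^\dagger\mathbf T_t$ is distributed as a $p\times m_t$ Haar corner, the right side of \eqref{minor} is at most $C_{m_t,p}^{m,\rho}+\Gamma(m,p)$.

Conversely, let $\mathbf T_t=\mathbf V^\dagger$ for a maximizer $\mathbf V$ in \eqref{gamma}. Then $C_{\mathbf T}^\rho\ge p\ln\rho+\Gamma(m,p)-\ln F_{p,p}^m$, while $C_{p,p}^{m,\rho}-p\ln\rho\to-\ln F_{p,p}^m$.
\end{proof}

It is convenient to trade orthonormal rows for unit columns. Let $\Lambda(m,p)$ be the maximum of $\E_S\ln|\det\mathbf V_S|^2$ over $p\times m$ matrices with unit columns. By the arithmetic--geometric mean inequality, orthonormal rows force the mean logarithm of the squared column norms to be at most $\ln\kappa$, and unit columns force $\det(\mathbf V\mathbf V^\dagger)\le\kappa^{-p}$. Normalizing in either direction therefore gives $\Gamma=\Lambda+p\ln\kappa+\ln F_{p,p}^m$. Put $n_j=m-p+j$. Telescoping $\psi(k+1)-\psi(k)=1/k$ gives
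\begin{equation}\label{tele}
\sum_{j=1}^p[\psi(p)-\psi(j)]=p-1,\qquad \sum_{i=0}^{p-1}[\psi(m)-\psi(m-i)]=\sum_{j=2}^p\frac{j-1}{n_j-1}.
\end{equation}
Consequently,
\begin{equation}\label{unit}
\Gamma(m,p)=\theta(p)-\kappa\theta(m)+\Lambda(m,p)+p-1-\sum_{j=2}^p\frac{j-1}{n_j-1}.
\end{equation}

\subsection{Upper bound}
The next theorem removes the logarithm from the classical bound.

\begin{thm}\label{T2}
As $m\to\infty$, uniformly in $1\le p\le m/2$,
\[
\Gamma(m,p)\le\theta(p)+\min\Big\{\frac{p^2}{4(m-p)},\ \frac14+2\kappa-\frac34\kappa^2\Big\}+o(1).
\]
\end{thm}

The proof needs an estimate for a single projection. Take $n$ unit vectors $u_a\in\mathbb C^j$, no two parallel, and let $a,b,c$ be uniformly random distinct indices. Define
\[
g=u_a^\dagger u_b,\qquad x=|g|^2,\qquad Q=\E x^2,\qquad w=\frac1j-\frac1n,
\]
\[
\mathbf M=\frac1n\sum_a u_au_a^\dagger,\qquad \boldsymbol\Delta=\mathbf M-\frac{\mathbf I}j,\qquad \eta=\|\boldsymbol\Delta\|_F^2 .
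\]
Expanding $\tr\mathbf M^2=1/j+\eta$ shows that
\begin{equation}\label{mean}
\E x=\frac n{n-1}(w+\eta).
\end{equation}
Project $u_a$ and $u_b$ onto $u_c^\perp$, rescale them to unit length, and call their inner product $g'$. We measure the spread of the inner products by a truncated fourth power,
\[
\varphi_j(g)=\begin{cases}|g|^4,&|g|\le R,\\ 4R^3|g|-3R^4,&|g|>R,\end{cases}\qquad R=j^{-4/11}.
\]
This function is convex and continuously differentiable on $\mathbb C$, and $\varphi_j\le\varphi_{j-1}\le|g|^4$. Write $\Phi=\E\varphi_j(g)$ and $\sigma_j=j^{-12/11}$. In this subsection, $L$ denotes absolute constants that may change from line to line.

\begin{lem}\label{L1}
If $j\ge4$ and $n\ge2j$, then
\begin{align}
\Phi&\ge w^2-2j^{-1/11}Q,\label{start}\\
\E\varphi_j(g')&\ge\Big(1-\frac2n\Big)\Phi+\frac{4w^2}j-L\sigma_j(Q+\eta+j^{-2}).\label{step}
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{L1}]
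Let $\lambda=j^{-10/11}$. Then
\[
\lambda\le\min(R^2,R/2),\qquad R^3=\lambda^2/R^2=\sigma_j,\qquad R\lambda^3=\sigma_jj^{-2}.
\]
Put $l=x\mathbf 1\{x\le\lambda\}$. By \eqref{mean}, $\E l\ge w-Q/\lambda$. Therefore
\begin{equation}\label{light}
\Phi\ge\E l^2\ge(\E l)^2\ge2w\,\E l-w^2\ge w^2-2j^{-1/11}Q,
\end{equation}
which proves \eqref{start}. We prove \eqref{step} in three steps.

\emph{1) Pointwise expansion.} Set
\[
y=|u_a^\dagger u_c|^2,\quad z=|u_b^\dagger u_c|^2,\quad t=\frac{y+z}2,\quad \delta=u_a^\dagger u_cu_c^\dagger u_b,\quad \tau=\re(\bar g\delta).
\]
Then $|\delta|^2=yz$ and
\[
|g'|=\frac{|g-\delta|}{\sqrt{(1-y)(1-z)}}\ge(1+t)|g-\delta|.
\]
The gradient of $\varphi_j$ at $g$ is $4kg$, where $k=\min(|g|,R)^3/|g|$, with $k=0$ at $g=0$. The function $r\mapsto r\varphi_j'(r)=4r\min(r,R)^3$ is $16R^3$-Lipschitz on $[0,\infty)$, and $t|\delta|\le(y^2+z^2)/2$. Convexity thus gives
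\[
\varphi_j(g')\ge\varphi_j(g-\delta)+4kxt-8\sigma_j(y^2+z^2).
\]
Write $\varphi_j(g-\delta)=\varphi_j(g)-4k\tau+\mathcal R$, where $\mathcal R\ge0$ by convexity. Let $\chi=\mathbf 1\{y\le\lambda,\ z\le\lambda\}$. If $\chi=1$ and $|g|\le R/2$, both $g$ and $g-\delta$ lie in the quartic region, so
\[
\mathcal R=4\tau^2+2xyz-4\tau yz+y^2z^2\ge4\tau^2+2xyz-2R\lambda^3 .
\]
If $\chi=1$ and $|g|>R/2$, then $4\tau^2+2xyz\le6\lambda^2x\le24\sigma_jx^2$. Combining the cases and averaging, we obtain
\begin{equation}\label{expand}
\E\varphi_j(g')\ge\Phi+4\E[k(xt-\tau)]+\E[\chi(4\tau^2+2xyz)]-L\sigma_j(Q+j^{-2}).
\end{equation}

\emph{2) First-order term.} Given $a$ and $b$, the mean of $u_cu_c^\dagger$ is $(n\mathbf M-u_au_a^\dagger-u_bu_b^\dagger)/(n-2)$. The contribution of $\mathbf I/j$ cancels in $xt-\tau$, leaving
\[
\E_c[xt-\tau]=\frac{x(1-x)}{n-2}+\frac n{n-2}\Big[\frac x2\big(u_a^\dagger\boldsymbol\Delta u_a+u_b^\dagger\boldsymbol\Delta u_b\big)-\re\big(\bar g\,u_a^\dagger\boldsymbol\Delta u_b\big)\Big].
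\]
Summing over all pairs, diagonal included, we have
\begin{align*}
n^{-2}\sum_{a,b}|u_a^\dagger\boldsymbol\Delta u_b|^2&=\tr(\mathbf M\boldsymbol\Delta\mathbf M\boldsymbol\Delta)\le\|\mathbf M\|^2\eta,\\
n^{-2}\sum_{a,b}|u_a^\dagger u_b|^2(u_a^\dagger\boldsymbol\Delta u_a)^2&\le\|\mathbf M\|\tr(\mathbf M\boldsymbol\Delta^2)\le\|\mathbf M\|^2\eta .
\end{align*}
Also $\E k^2x\le\min(R^2Q,R^6)$, and the operator norm satisfies $\|\mathbf M\|\le1/j+\sqrt\eta$. By the Cauchy--Schwarz inequality, the terms with $\boldsymbol\Delta$ contribute to \eqref{expand} at most
\[
L(\E k^2x)^{1/2}\|\mathbf M\|\sqrt\eta\le L\Big(\frac Rj\sqrt{Q\eta}+R^3\eta\Big)\le L\sigma_j(Q+\eta)
\]
in absolute value. Since $kx(1-x)\ge(1-\lambda)l^2$, it follows that
\begin{equation}\label{first}
4\E[k(xt-\tau)]\ge\frac{4(1-\lambda)}{n-2}\E l^2-L\sigma_j(Q+\eta).
\end{equation}

\emph{3) Second-order term.} Fix $c$, and choose phases so that $u_c^\dagger u_a\ge0$ for every $a$. For $a\ne c$, let $l_a=|u_c^\dagger u_a|^2$ if this number is at most $\lambda$, and $l_a=0$ otherwise. Then $\chi xyz=l_al_b|g|^2$ and $\chi\tau^2=l_al_b(\re g)^2$.

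A Hermitian $d\times d$ matrix $\mathbf A$ satisfies $\tr\mathbf A^2\ge(\tr\mathbf A)^2/d$. Apply this to $\sum_al_au_au_a^\dagger$ in $\mathbb C^j$, and to its analogue with the $u_a$ viewed as vectors of $\mathbb R^{2j}$. Removing the diagonal terms gives
\[
\sum_{a\ne b}\chi(4\tau^2+2xyz)\ge\frac4j\Big(\sum_al_a\Big)^2-6\sum_al_a^2 .
\]
Divide by $(n-1)(n-2)$ and average over $c$. Jensen's inequality and \eqref{light} give
\begin{equation}\label{second}
\E[\chi(4\tau^2+2xyz)]\ge\frac{4w^2}j-8\sigma_jQ-\frac6{n-2}\E l^2 .
\end{equation}
Finally, $\frac{2+4\lambda}{n-2}\le\frac2n+L\sigma_j$ and $\E l^2\le\Phi\le Q$. Substituting \eqref{first} and \eqref{second} into \eqref{expand} proves \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $m$ unit vectors in $\mathbb C^p$ that attain $\Lambda(m,p)$. Any $p$ of them are independent, since $\Lambda$ is finite. Put them in random order. For $j=p,p-1,\dots,1$, project the last $n_j$ vectors onto the orthogonal complement of the first $p-j$, and rescale them to unit length. This gives $n_j\ge2j$ unit vectors in dimension $j$. Attach a subscript $j$ to the quantities of Lemma \ref{L1} for this family, and average $Q_j,\eta_j,\Phi_j$ over the random order. The inequalities of the lemma are linear in these three quantities, so they survive the averaging.

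\emph{1) The determinant as a sum of energies.} Let $\mathcal E_j=-\E\ln(1-x_j)$. Let $\ell_j$ be the mean logarithm of the squared length of a projected vector before rescaling. Then $\ell_p=0$ and $\ell_{j-1}=\ell_j-\mathcal E_j$. Gram--Schmidt orthogonalization gives $\Lambda=\sum_{j=1}^p\ell_j=-\sum_{j=2}^p(j-1)\mathcal E_j$. Hence \eqref{unit} becomes
\begin{equation}\label{energy}
\Gamma=\theta(p)-\kappa\theta(m)+\sum_{j=2}^p(j-1)\mathcal D_j,\qquad \mathcal D_j=\frac1{j-1}-\frac1{n_j-1}-\mathcal E_j .
\end{equation}

\emph{2) Small dimensions.} Put $W_{j,s}=\binom{j+s-1}s^{-1}$. For each integer $s\ge1$, the Welch bound \cite{Welch} states that
\[
\E x_j^s\ge\frac{n_jW_{j,s}-1}{n_j-1}\ge W_{j,s}-\frac1{n_j-1}.
\]
The $W_{j,s}$ are the moments of a $\mathrm{Beta}(1,j-1)$ variable, so $\sum_{s\ge1}W_{j,s}/s=1/(j-1)$. Since $\mathcal E_j=\sum_{s\ge1}\E x_j^s/s$, we get
\[
\mathcal D_j\le\sum_{s\ge2}\frac1s\min\Big\{W_{j,s},\frac1{n_j-1}\Big\}.
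\]
Thus, for every $J\le p$,
\begin{equation}\label{small}
\sum_{j=2}^J(j-1)\mathcal D_j\le\frac{J^2}{4(m-p)}+\varepsilon_m,\qquad
\varepsilon_m=\sum_{j\ge2}(j-1)\sum_{s\ge3}\frac1s\min\Big\{W_{j,s},\frac2m\Big\}.
\end{equation}
We have $\varepsilon_m\to0$ by dominated convergence, because $(j-1)\sum_{s\ge3}W_{j,s}/s=2/(j(j+1))$. Taking $J=p$ proves the first bound of the theorem.

\emph{3) Large dimensions.} Now take $J=\lceil m^{1/3}\rceil$. The terms of \eqref{energy} with $j<J$ sum to at most $o(1)$ by \eqref{small}. For the others, use $\mathcal E_j\ge\E x_j+Q_j/2$, equation \eqref{mean}, and
\begin{equation}\label{wstep}
\frac1{j-1}-\frac1{n_j-1}=w_{j-1}=w_j+w_j\Big(w_j+\frac2{n_j}\Big)+O(j^{-3}).
\end{equation}
These give
\begin{equation}\label{Dj}
\mathcal D_j\le\frac{w_j}{n_j}-\frac{X_j}2+Lj^{-3},\qquad X_j:=Q_j+2\eta_j-2w_j^2 .
\end{equation}
With $N=m-p$ we have $jw_j=N/n_j$, so
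\begin{equation}\label{kap}
\sum_{j=2}^p(j-1)\frac{w_j}{n_j}\le\sum_{j=1}^p\frac N{n_j^2}\le\kappa .
\end{equation}

It remains to control the negative parts $X_j^-$ in terms of the positive parts $X_j^+$. Let $Z_j=2w_j^2-\Phi_j$, so that $-X_j\le Z_j$. By \eqref{wstep},
\[
2w_{j-1}^2=2w_j^2+\frac{4w_j^2}j+\frac{4w_j^2}{n_j}+O(j^{-4}).
\]
The term $4w_j^2/j$ is exactly the growth guaranteed by \eqref{step}. Since $\varphi_{j-1}\ge\varphi_j$ and $Q_j+\eta_j\le X_j^++2j^{-2}$, we obtain
\begin{equation}\label{rec}
Z_{j-1}^+\le Z_j^++\frac{8w_j^2}{n_j}+L\sigma_j(X_j^++j^{-2}).
\end{equation}

Suppose that $X_j\le0$ for some $j\in[J,p]$, and let $h$ be the largest such index. Then $Q_h\le2h^{-2}$, and \eqref{start} gives $Z_h\le w_h^2+4h^{-23/11}$. Iterate \eqref{rec} downwards from $h$, and use $\sum_{i=1}^j(i-1)/2\le j^2/4$. This yields
\[
\sum_{i=J}^p\frac{i-1}2X_i^-\le\frac{(hw_h)^2}4+\sum_{j=1}^h\frac{2(jw_j)^2}{n_j}+LJ^{-1/11}+L\sum_{j=J}^pj^{10/11}X_j^+ .
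\]
The first two terms on the right sum to at most
\[
\frac{N^2}{4n_h^2}+1-\frac{N^2}{n_h^2}\le1-\frac34(1-\kappa)^2 .
\]
For large $m$, the last term is at most $\sum_{j=J}^p\frac{j-1}2X_j^+$. Therefore
\begin{equation}\label{Xsum}
-\sum_{j=J}^p\frac{j-1}2X_j\le1-\frac34(1-\kappa)^2+LJ^{-1/11}.
\end{equation}
If no index $h$ exists, \eqref{Xsum} is immediate. Inserting \eqref{Dj}, \eqref{kap} and \eqref{Xsum} into \eqref{energy}, with $\theta(m)>1/2$, gives
\[
\Gamma\le\theta(p)+\frac\kappa2+1-\frac34(1-\kappa)^2+o(1),
\]
which is the second bound.
\end{proof}

\begin{cor}\label{C1}
There is an absolute constant $\Gamma_*$ such that, for every unitary $\mathbf T$, all $m_t\le m$ and $p<m$, and every $\rho$,
\[
C_{\mathbf T}^\rho\le C_{m_t,p}^{m,\rho}+\Gamma_* .
\]
Moreover, $\limsup_{m\to\infty}\max_p\Gamma(m,p)\le25/16$, and $D(m,p)=\frac12\ln p+O(1)$ uniformly in $1\le p\le m/2$.
\end{cor}

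\begin{proof}[Proof of Corollary \ref{C1}]
By symmetry, assume $p\le m/2$. For $p\le m^{1/4}$, the first bound of Theorem \ref{T2} is at most $7/12+o(1)$. Otherwise $\theta(p)=1/2+o(1)$, and the second bound is largest at $\kappa=1/2$, where it equals $25/16+o(1)$. Each $\Gamma(m,p)$ is finite, so $\Gamma_*=\sup\Gamma$ is finite, and Theorem \ref{T1} applies. The claim about $D$ follows from \eqref{BD} and $0\le\Gamma\le\Gamma_*$.
\end{proof}

The last claim is the inequality between the geometric and arithmetic means of the minors stated in the abstract. Since $\det(\mathbf I+\rho\mathbf H\mathbf H^\dagger)=\det(\mathbf I+\rho\mathbf H^\dagger\mathbf H)$, the capacity bound also holds when the collected modes are fixed and the excited modes are drawn at random with equal powers.

\subsection{Lower bound}
We now show that designed couplings do gain, and that Theorem \ref{T2} is sharp when $\kappa\to0$.

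\begin{thm}\label{T3}
As $m\to\infty$, uniformly in $1\le p\le m/2$,
\[
\Gamma(m,p)\ge\theta(p)+\frac14\min\Big\{1,\frac{p^2}m\Big\}+\frac12\ln(1-\kappa)-o(1).
\]
\end{thm}

The construction starts from $q+1$ mutually unbiased bases of $\mathbb C^q$, with $q$ prime \cite{WoF}. Their $m_0=q(q+1)$ unit vectors $v_a$ satisfy $|v_a^\dagger v_b|^2\le1/q$ for $a\ne b$. They form a projective $2$-design \cite{KR}, which means that for every Hermitian $\mathbf A$,
\begin{equation}\label{design}
\sum_av_av_a^\dagger=(q+1)\mathbf I,\qquad \sum_a(v_a^\dagger\mathbf Av_a)^2=(\tr\mathbf A)^2+\tr\mathbf A^2 .
\end{equation}
Draw these vectors without replacement, and define projections starting from $\mathbf P_0=\mathbf I$. Given $\mathbf P_s$, let $e_c=\mathbf P_sv_c/\|\mathbf P_sv_c\|$ for each undrawn index $c$. If $\mathbf P_sv_c=0$, let $e_c$ be any unit vector in the range of $\mathbf P_s$. When $c$ is drawn, set $\mathbf P_{s+1}=\mathbf P_s-e_ce_c^\dagger$. Thus $\mathbf P_s$ has rank $q-s$ and annihilates the first $s$ vectors drawn. Write
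\[
G_{ab}=v_a^\dagger\mathbf P_sv_b,\qquad \mu=1-s/q,
\]
and call an undrawn index $c$ \emph{good} if $G_{cc}\ge\mu/2$, and \emph{bad} otherwise.

\begin{lem}\label{L2}
Fix $r_0<1$. Uniformly in $s\le r_0q$, the index $c$ drawn at step $s+1$ is bad with probability $O(q^{-3/2})$, and
\[
\E\big[\mathbf 1\{c\text{ good}\}\ln G_{cc}\big]=\psi(q-s)-\psi(q)+\frac{3s}{2q^2}+O(q^{-3/2}).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{L2}]
We take $q$ large, and constants in $O(\cdot)$ and $\lesssim$ depend only on $r_0$. Put $j=q-s$, $n=m_0-s$ and $\xi_a=G_{aa}-\mu$. Below, $a,b,c$ are uniformly random distinct undrawn indices. Subscripts on $\E$ indicate averages over these indices with the past fixed.

Apply \eqref{design} to $\mathbf P_s-\mu\mathbf I$ and remove the $s$ drawn indices, for which $\xi_a=-\mu$. For every past,
\begin{equation}\label{xi}
\E_a\xi_a=\frac{s\mu}n,\qquad \E_a\xi_a^2=\frac{s\mu(1-\mu)}n\lesssim\frac1q .
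\end{equation}
Hence the fraction $\beta$ of bad indices is always $O(1/q)$. By \eqref{design}, for any vector $e$ of norm at most one and any traceless Hermitian $\mathbf A$,
\begin{equation}\label{basic}
\E_a|v_a^\dagger e|^4\lesssim q^{-2},\qquad \E_a(v_a^\dagger\mathbf Av_a)^2+\E_{a,b}|v_a^\dagger\mathbf Av_b|^2\lesssim q^{-2}\|\mathbf A\|_F^2 .
\end{equation}
In particular, $\E_a|G_{ab}|^4\lesssim q^{-2}$ for each $b$. We shall bound
\[
\zeta_s=\E|\xi_a|^3\qquad\text{and}\qquad\omega_s=\E|G_{ab}|^6
\]
together. Note that $\E\beta\lesssim\zeta_s$.

\emph{1) The next direction is nearly isotropic.} Let $\boldsymbol\Delta=\E_c[e_ce_c^\dagger]-\mathbf P_s/j$, which is traceless and supported on the range of $\mathbf P_s$. Let $\bar G=\E_cG_{cc}\ge\mu$. The first identity of \eqref{design} gives $\mathbf P_s/j=\E_c[(G_{cc}/\bar G)e_ce_c^\dagger]$, so
\[
\|\boldsymbol\Delta\|_F^2=\E_c\big[(1-G_{cc}/\bar G)\,e_c^\dagger\boldsymbol\Delta e_c\big].
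\]
Bad indices contribute at most $\beta\|\boldsymbol\Delta\|_F$. For good ones, $e_c^\dagger\boldsymbol\Delta e_c=v_c^\dagger\boldsymbol\Delta v_c/G_{cc}$. By Cauchy--Schwarz, \eqref{xi} and \eqref{basic}, they contribute $O(q^{-3/2})\|\boldsymbol\Delta\|_F$. Therefore $\|\boldsymbol\Delta\|_F\le\beta+O(q^{-3/2})$, which implies
\begin{equation}\label{Del}
\|\boldsymbol\Delta\|_F\lesssim\frac1q,\qquad \E\|\boldsymbol\Delta\|_F^2\lesssim\frac{\zeta_s}q+q^{-3}.
\end{equation}

\emph{2) Off-diagonal entries.} Drawing $c$ changes $G=G_{ab}$ into $G-\delta$, where $\delta=v_a^\dagger e_ce_c^\dagger v_b$. We have
\[
|G-\delta|^6\le|G|^6-6|G|^4\re(\bar G_{ab}\delta)+O(|G|^4|\delta|^2+|\delta|^6),\qquad
\E_c\delta=\frac{(n/j-2)G+n\,v_a^\dagger\boldsymbol\Delta v_b}{n-2},
\]
where $\bar G_{ab}$ is the complex conjugate of $G_{ab}$. Since $|G|\le1$, Cauchy--Schwarz and \eqref{basic} bound the mean of the linear term by a constant times $(\omega_s+\E\|\boldsymbol\Delta\|_F^2)/q$.

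For each $c$, \eqref{basic} gives $\E_{a,b}|\delta|^6\le\E_{a,b}|\delta|^4\lesssim q^{-4}$. For good $c$ we have $|\delta|\lesssim|G_{ac}G_{cb}|$, so $\E_c[|\delta|^2;\text{good}]\lesssim q^{-2}$ for all $a,b$. Good indices thus contribute $O(q^{-4})$ to $\E|G|^4|\delta|^2$. For each bad $c$, Cauchy--Schwarz gives $\E_{a,b}|G|^4|\delta|^2\lesssim q^{-3}$, and $\beta\lesssim1/q$. Altogether, using \eqref{Del},
\begin{equation}\label{om}
\omega_{s+1}\le\omega_s+O\big(\omega_s/q+\zeta_s/q^2+q^{-4}\big).
\end{equation}

\emph{3) Diagonal entries.} Drawing $c$ changes $\xi=\xi_a$ into $\xi-d$, where $d=|v_a^\dagger e_c|^2-1/q$. Here
\[
|\xi-d|^3\le|\xi|^3-3|\xi|\xi d+O(|\xi|d^2+|d|^3),\qquad
\E_cd=\frac{(n/j-1)G_{aa}+n\,v_a^\dagger\boldsymbol\Delta v_a}{n-1}-\frac1q .
\]
Thus $|\E_cd|\lesssim|\xi|/q+q^{-2}+|v_a^\dagger\boldsymbol\Delta v_a|$. By \eqref{xi}, \eqref{basic}, \eqref{Del} and $|\xi|\le1$, the mean of the linear term is $O(\zeta_s/q+q^{-5/2})$.

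Good indices satisfy $|d|\lesssim|G_{ac}|^2+1/q$. They contribute $O(q^{-5/2})$ to $\E|\xi|d^2$ and $O(\omega_s+q^{-3})$ to $\E|d|^3$. Bad indices contribute $O(q^{-3})$ to both, because $\E_ad^2\lesssim q^{-2}$ for each $c$. Hence
\begin{equation}\label{ze}
\zeta_{s+1}\le\zeta_s+O\big(\zeta_s/q+\omega_s+q^{-5/2}\big).
\end{equation}

By \eqref{om} and \eqref{ze}, the sum $Y_s=\zeta_s+q\omega_s$ satisfies $Y_{s+1}\le(1+O(1/q))Y_s+O(q^{-5/2})$. Since $Y_0\le q^{-2}$, we get $\zeta_s\lesssim q^{-3/2}$, which proves the first claim.

For every index, good or bad,
\[
\mathbf 1\{c\text{ good}\}\ln G_{cc}=\ln\mu+\frac{\xi_c}\mu-\frac{\xi_c^2}{2\mu^2}+O(|\xi_c|^3).
\]
By \eqref{xi}, its mean is $\ln\mu+\frac{3s}{2q^2}-\frac s{2\mu q^2}+O(q^{-3/2})$. The second claim follows because $\psi(q-s)-\psi(q)=\ln\mu-\frac s{2\mu q^2}+O(q^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
It suffices to consider sequences along which $\min(1,p^2/m)$ has a limit $\alpha$.

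If $\alpha=0$, take independent uniform unit vectors in $\mathbb C^p$. They give $\Lambda\ge\sum_{j=1}^p[\psi(j)-\psi(p)]=-(p-1)$. Then \eqref{unit} yields $\Gamma\ge\theta(p)-o(1)$, as required.

If $\alpha>0$, then $p\to\infty$. Fix $0<r<\sqrt\alpha$, and use the prime number theorem to choose primes $q$ with $p/q\to r$. Then $m_0=q(q+1)\ge m$ eventually. Define vectors in $\mathbb C^p$ by
\[
\tilde v_a=\boldsymbol\Pi v_a+q^{-1}f_a,\qquad 1\le a\le m_0 .
\]
Here $\boldsymbol\Pi$ consists of $p$ rows of a Haar unitary matrix of size $q$, and the $f_a$ are independent uniform unit vectors. The small perturbation keeps all minors nonzero.

Fix an ordered sample of $p$ indices, labelled good or bad as they are drawn. The determinant of the sampled $\tilde v_a$ is affine in the phase factor of each $f_a$. For a uniform phase $\phi$, the mean of $\ln|z_0+e^{i\phi}z_1|$ is $\ln\max(|z_0|,|z_1|)$. Consequently, the mean log-modulus of the determinant does not increase if we replace each good column by $\boldsymbol\Pi v_a$ and each bad column by $q^{-1}f_a$.

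The Gram determinant of the good $v_a$ is at least the product of the values $G_{aa}$ at the times they were drawn. By \eqref{ksh}, applying $\boldsymbol\Pi$ lowers its mean logarithm by at most $\ln F_{p,p}^q$. Each bad column then adds at least $-2\ln q+\psi(1)-\psi(p)=-O(\ln q)$. By Lemma \ref{L2}, the expected number of bad columns is $O(q^{-1/2})$. Averaging over the sample, we obtain
\[
\E\ln|\det\tilde{\mathbf V}_S|^2\ge\sum_{s=0}^{p-1}[\psi(q-s)-\psi(q)]+\frac34r^2-\ln F_{p,p}^q-o(1).
\]
Since $\|\boldsymbol\Pi v_a\|^2$ has the $\mathrm{Beta}(p,q-p)$ law, Jensen's inequality over $f_a$ gives
\[
\E\ln\|\tilde v_a\|^2\le\E\ln\big(\|\boldsymbol\Pi v_a\|^2+q^{-2}\big)\le\psi(p)-\psi(q)+O(q^{-2}).
\]
Normalize the columns and choose a realization that is at least as good as the mean. By \eqref{ksh} and \eqref{tele},
\[
\Lambda(m_0,p)\ge-(p-1)+\frac34r^2-o(1).
\]
The last sum in \eqref{unit} tends to $r^2/2$ for the pair $(m_0,p)$. Hence $\Gamma(m_0,p)\ge\theta(p)+r^2/4-o(1)$.

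To return to $m$ modes, keep $m$ random columns of a minimizer for $D(m_0,p)$. On average, this leaves $\E_S\ln|\det\mathbf V_S|^2$ unchanged and, by Jensen's inequality, does not increase $\ln\E_S|\det\mathbf V_S|^2$. So $D(m,p)\le D(m_0,p)$, and \eqref{BD} gives
\[
\Gamma(m,p)\ge\Gamma(m_0,p)-\sum_{j=m-p+1}^m\frac{\theta(j)}j\ge\theta(p)+\frac{r^2}4+\frac12\ln(1-\kappa)-o(1).
\]
Letting $r\uparrow\sqrt\alpha$ proves the theorem.
\end{proof}

\begin{cor}\label{C2}
If $m\to\infty$ and $p/m\to0$, then
\[
\Gamma(m,p)=\theta(p)+\frac14\min\Big\{1,\frac{p^2}m\Big\}+o(1).
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{C2}]
The bounds of Theorems \ref{T2} and \ref{T3} differ by $O(\kappa)+o(1)$.
\end{proof}

\section{Numerical examples}\label{sec:num}
The values in this section come from closed forms, and no simulation is involved. With one collected mode, $\Lambda=0$ and $\Gamma(m,1)=\sum_{k=1}^{m-1}1/k-\ln m$. This tends to Euler's constant $\theta(1)\approx0.577$.

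With two collected modes, $|\det\mathbf V_S|$ for unit columns is half the distance between two points of the Bloch sphere. Computing $\Gamma(m,2)$ is therefore the problem of minimizing logarithmic energy on the sphere. For $m=4$, $6$ and $12$, the minimum is attained by the regular tetrahedron, octahedron and icosahedron \cite{CK}. This gives the following gains in nats per channel use.

\begin{center}
\begin{tabular}{cccc}
\hline
$m$ & $\Lambda(m,2)$ & $\Gamma(m,2)$ & $B(m,2)$\\
\hline
$4$ & $\ln(2/3)$ & $0.542$ & $0.542$\\
$6$ & $-\frac45\ln2$ & $0.615$ & $0.659$\\
$12$ & $-\frac5{11}\ln5$ & $0.634$ & $0.759$\\
\hline
\end{tabular}
\end{center}

The second row covers the example $m=6$, $m_r=2$ of \cite{NB}. By Theorem \ref{T1}, no coupling improves on the Haar law there by more than $0.615$ nats, whatever the SNR and the number of excited modes. As $m\to\infty$, Corollary \ref{C2} gives $\Gamma(m,2)\to\theta(2)\approx0.541$.

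For large $p$, Corollary \ref{C2} shows a transition at $m=p^2$. The largest gain tends to $1/2$ when $m\gg p^2$, and to $3/4$ when $p\ll m\le p^2$. The error term of Theorem \ref{T2} is not numerically explicit. For a given fiber of moderate size, one should therefore combine Theorem \ref{T1} with $\Gamma\le B$; for instance, $B(128,64)<2.2$.

\section{Conclusion}\label{sec:end}
When the collected modes are drawn uniformly at random, assuming a Haar coupling underestimates the best achievable ergodic capacity by a bounded number of nats for the whole fiber, at every size and SNR. We found the largest gain up to $o(1)$ when a vanishing fraction of the modes is collected. For $p/m\to\kappa\in(0,1/2]$, we showed that its limit points lie between $\frac34+\frac12\ln(1-\kappa)$ and $\frac34+2\kappa-\frac34\kappa^2$. The exact value in that regime, and the value of $\sup_{m,p}\Gamma(m,p)$, remain open.

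\end{document}
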